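# Existence of Lipschitz Decoders for KKL Observers: Spectral Gaps and the Lorenz Attractor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kazantzis-Kravaris/Luenberger (KKL) observer passes the plant output through a stable linear filter and recovers the state with a static decoder, which can be learned by a Lipschitz-bounded neural network. This paper asks when some finite Lipschitz bound allows exact recovery on a compact invariant set. Known sufficient conditions require an observable linearization, which already fails for the Lorenz benchmark with output $x_2$. We prove that exponential detectability, which is necessary, is also sufficient when the poles can be placed in a spectral gap of the plant. Such a placement is always possible if the nonwandering set is hyperbolic. Without a gap, detectability is not sufficient: we construct a smooth detectable plant for which no linear filter, of any dimension, has a Lipschitz decoder. For the Lorenz attractor, which has no usable gap, we prove that a Lipschitz decoder nevertheless exists, that the supremum of the admissible filter rates is exactly $8/3$, and that no filter makes both the KKL map and its inverse Lipschitz.

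## I. Introduction

State-space methods for nonlinear control usually need an observer to supply the unmeasured states. Kazantzis and Kravaris [1] extended Luenberger's construction to nonlinear plants. The output drives a linear time-invariant filter, whose state approaches a function $T(x)$ of the plant state, and a left inverse of $T$ returns the estimate. Andrieu and Praly [2] and Brivadis et al. [3] showed that backward distinguishability makes $T$ injective for almost every sufficiently fast filter of suitable dimension. The inverse obtained in this way is only known to be uniformly continuous.

In data-driven synthesis the inverse is learned, as in Ramos et al. [4], and its slope governs the sensitivity to noise. Buisson-Fenet et al. [5] derived a tuning criterion assuming that the inverse is Lipschitz. Tang [6] imposed a Lipschitz bound on the network $S$, bounded the generalization loss through the product $L_SL_T$ of the Lipschitz constants of $S$ and $T$, and tested the method on the Lorenz attractor with output $x_2$. This raises a prior question: *is any finite Lipschitz bound enough for exact observation, and for which filters?*

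The closest result is that of Andrieu [7], who obtained a Lipschitz inverse for fast filters when the linearized plant is also distinguishable. Pachy et al. [8] and Andrieu et al. [9] treated nonlinear filters under differential observability and high gain. None of these results covers the benchmark of [6]. That attractor contains the origin, where $x_3$ is unobservable to first order, and we will see that every fast filter fails there. Slow filters pose a different difficulty, since $T$ is then typically nondifferentiable (Badii et al. [10], Hunt et al. [11]) and rank arguments are unavailable. Pecora and Carroll [12] showed that $x_2$ synchronizes a copy of the other two Lorenz equations, but that observer is not a linear filter.

This work replaces observability of the linearization by exponential detectability and uses no smoothness of $T$. Theorem 1 gives a Lipschitz decoder under a spectral gap condition. Theorem 2 shows that the condition cannot be dropped. Theorem 3 settles existence and the optimal rate for the Lorenz benchmark.

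## II. Preliminaries

Consider the plant
$$\dot x=f(x),\qquad y=h(x)\in\mathbb R^m,$$
with $f,h$ of class $C^1$ on $\mathbb R^n$ and flow $\Phi_t$. The state lies in a compact set $\mathcal X$ with $\Phi_t(\mathcal X)=\mathcal X$ for all $t\in\mathbb R$. The letters $c,C$ denote positive constants that may change between occurrences.

### A. KKL Observer and Its Decoder

The observer is $\dot z=Az+By$, $\hat x=S(z)$, with $A$ Hurwitz. Its *rate* is $a(A)=-\max\operatorname{Re}\operatorname{spec}(A)$. The continuous map
$$T(x)=\int_0^\infty e^{At}B\,h(\Phi_{-t}x)\,dt$$
satisfies $\frac{d}{dt}T(x)=AT(x)+By$ along trajectories, so $z-T(x)$ decays like $e^{At}$.

**Definition 1 (Decodability).** The filter $(A,B)$ is *decodable* if some Lipschitz map $S$ satisfies $S\circ T=\mathrm{id}$ on $\mathcal X$.

By Kirszbraun's extension theorem, a decoder with constant $L$ exists if and only if
$$\|x-x'\|\le L\|T(x)-T(x')\|\qquad\text{for all }x,x'\in\mathcal X.\tag{1}$$
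If networks with a common Lipschitz bound $L$ reach arbitrarily small uniform error, then (1) holds. Conversely, a decoder gives exponential convergence. Under white measurement noise of intensity $\sigma^2$ it also gives, along every trajectory in $\mathcal X$,
$$\limsup_{t\to\infty}\mathbb E\|\hat x-x\|^2\le L^2\,\|(sI-A)^{-1}B\|_{H_2}^2\,\sigma^2 .\tag{2}$$

For a finite set $P\subset\{\operatorname{Re}s>0\}$, the *bank* $P$ is the filter $\dot z_s=-sz_s+y$, $s\in P$. Complex states are split into real and imaginary parts.

### B. Pairs of Trajectories

A *pair* consists of two distinct points $x,x'\in\mathcal X$. With $t$ running into the past, put
$$d(t)=\Phi_{-t}x-\Phi_{-t}x',\qquad w(t)=h(\Phi_{-t}x)-h(\Phi_{-t}x'),\qquad \hat w(s)=\int_0^\infty e^{-st}w(t)\,dt .$$
For a bank, $T(x)-T(x')=(\hat w(s))_{s\in P}$. Averaging $Df$ and $Dh$ over the segment between the two trajectories gives
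$$\dot d=-J(t)d,\qquad w=K(t)d,\tag{3}$$
with uniformly bounded $J,K$. Hence there are constants $\Gamma,D>0$ such that all pairs satisfy
$$\|d(t)\|\le e^{\Gamma|t-t'|}\|d(t')\|,\qquad \|d(t)\|\le D.\tag{4}$$

**Definition 2 (Detectability).** The plant is *detectable at rate* $b>0$ if there is $C$ such that every pair satisfies
$$\|d(0)\|\le C\int_0^\infty e^{-bt}\|w(t)\|\,dt .$$

This is an exponential form of incremental output-to-state stability [13], and it implies detectability at all smaller rates. Let $a_{\rm det}$ be the supremum of these rates. Let $a_{\rm KKL}$ be the supremum of the rates of decodable filters, with $\sup\emptyset=0$. By (1), a decodable filter implies detectability at every rate $b<a(A)$. Thus $a_{\rm KKL}\le a_{\rm det}$.

We will repeatedly take the following limit. Given pairs $(x_k,x_k')$ and times $t_k$, pass to a subsequence along which $\Phi_{-t_k}x_k\to\bar x$, $\Phi_{-t_k}x_k'\to\bar x'$, and $d_k(t_k)/\|d_k(t_k)\|$ converges. By (3),
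$$d_k(t_k+t)/\|d_k(t_k)\|\to v(t)$$
locally uniformly on $\mathbb R$, and the equally normalized $w_k$ converge too. We call $v$ a *profile at* $t_k$. It solves (3) along $(\bar x,\bar x')$, and $\|v(0)\|=1$. If $\bar x\ne\bar x'$, then $v$ is a multiple of the difference of two orbits, so it is bounded. If $\bar x=\bar x'$, then $v(t)=D\Phi_{-t}(\bar x)v(0)$, and we call $v$ *tangent*.

**Lemma 1.** *Let $0<b_-<b_+$. Suppose that a sequence of pairs and times $t_k\ge0$ satisfies the following two conditions.*

1. *For a fixed $C$, all $t\ge0$ and all $b\in[b_-,b_+]$,*
$$e^{-bt}\|d_k(t)\|\le Ce^{-bt_k}\|d_k(t_k)\|.\tag{5}$$
2. *For a dense set of $b\in[b_-,b_+]$, there are real $b_k\to b$ with $\hat w_k(b_k)/\|d_k(0)\|\to0$.*

*Then, along a subsequence,*
$$\frac1{\|d_k(t_k)\|}\int_0^\infty e^{-b_+t}\|w_k(t_k+t)\|\,dt\to0 .$$
*In particular, the plant is not detectable at rate $b_+$.*

*Proof.* Let $u_k(t)=w_k(t_k+t)/\|d_k(t_k)\|$ for $t\ge-t_k$, and $u_k(t)=0$ otherwise. Along a subsequence, $u_k\to u$ almost everywhere. By (5), $\|u_k(t)\|\le C\min(e^{b_-t},e^{b_+t})$. The two-sided Laplace transforms $\hat u_k$ therefore converge to $\hat u$ locally uniformly in the strip $b_-<\operatorname{Re}s<b_+$. For real $b$ in this strip, (5) at $t=0$ gives
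$$\|\hat u_k(b)\|=\frac{e^{bt_k}\|\hat w_k(b)\|}{\|d_k(t_k)\|}\le C\frac{\|\hat w_k(b)\|}{\|d_k(0)\|}.$$
So the analytic function $\hat u$ vanishes on $(b_-,b_+)$, and $u=0$. Dominated convergence finishes the proof. ∎

## III. Analysis on the Existence of Lipschitz Decoders

### A. Poles in a Spectral Gap

Let $\Omega$ be the nonwandering set of the flow on $\mathcal X$. Define
$$\Sigma=\Big\{b\in\mathbb R:\ \sup_{t\in\mathbb R}e^{-bt}\|D\Phi_{-t}(x)v\|<\infty\ \text{ for some }x\in\Omega,\ v\ne0\Big\}.$$
This test by bounded solutions comes from the spectral theory of Sacker and Sell [14]. The set $\Sigma$ is closed, as one sees by normalizing each solution at a time where it reaches half of its supremum and passing to a limit.

**Assumption 1 (Gap).** The interval $I=[b_-,b_+]$, with $0<b_-<b_+$, is disjoint from $\Sigma$.

**Assumption 2 (Detectability).** The plant is detectable at rate $b_+$.

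We will show that the weighted distance $e^{-bt}\|d(t)\|$ can peak in only a bounded number of places as $b$ ranges over $I$. One peak then serves a whole interval of weights, and Lemma 1 applies.

First, there are $R,\eta>0$ such that no pair with $\|x-x'\|\le\eta$ and $\operatorname{dist}(x,\Omega)\le\eta$ satisfies, for any $b\in I$,
$$e^{-bt}\|d(t)\|\le\|d(0)\|\qquad\text{for all }|t|\le R.\tag{6}$$
Otherwise, letting $R\to\infty$ and $\eta\to0$ would give a tangent profile over $\Omega$ and a point of $I\cap\Sigma$.

Second, the compact set $\{x\in\mathcal X:\operatorname{dist}(x,\Omega)\ge\eta\}$ is covered by finitely many wandering neighborhoods. The visits of an orbit to each of them lie in a time interval of bounded length. Hence all its visits to this compact set are covered by a number of unit intervals that does not depend on the orbit.

Now fix a pair. For $b\in I$, let $t(b)$ maximize $e^{-bt}\|d(t)\|$ over $t\ge0$. Applying the exclusion of (6) to the pair shifted by $t(b)$, we find
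$$t(b)\le R,\qquad\text{or}\qquad\operatorname{dist}(\Phi_{-t(b)}x,\Omega)\ge\eta,\qquad\text{or}\qquad\|d(t(b))\|\ge\eta .$$
In the last case, let $\tau\ge0$ be the first time with $\|d\|\ge\eta$. Maximality gives $\eta e^{-b\tau}\le De^{-bt(b)}$, so $\tau\le t(b)\le\tau+b_-^{-1}\ln(D/\eta)$. Thus all the $t(b)$ lie in a union of $N$ unit intervals, with $N$ independent of the pair.

It follows that there are $b',b''\in I$ with $b''-b'\ge|I|/(2N)$ and $|t(b')-t(b'')|\le1$. By (4), inequality (5) holds at the time $t(b')$, with $C=e^{\Gamma+b_+}$, for both $b'$ and $b''$. The logarithms of its two sides are affine in $b$, so it holds on all of $[b',b'']$.

Finally, suppose that for every $k$ some $1/k$-dense bank $P_k\subset I$ is not decodable. Choose pairs with $\|\hat w_k(b)\|\le\|d_k(0)\|/k$ for all $b\in P_k$. Along a subsequence, their intervals $[b_k',b_k'']$ contain a common nondegenerate interval. Lemma 1 on that interval contradicts Assumption 2. We have proved the following.

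**Theorem 1.** *Under Assumptions 1 and 2, there is $\varepsilon>0$ such that every bank containing an $\varepsilon$-dense subset of $I$ is decodable. Consequently, every plant satisfies*
$$\sup\big((0,a_{\rm det})\setminus\Sigma\big)\le a_{\rm KKL}\le a_{\rm det}.\tag{7}$$

**Corollary 1.** *If $\Omega$ consists of finitely many equilibria and periodic orbits, then $a_{\rm KKL}=a_{\rm det}$. If $\Omega$ consists of finitely many equilibria and a uniformly hyperbolic set, then a decodable filter exists if and only if the plant is detectable at some rate.*

*Proof.* In the first case, $\Sigma$ is finite by Floquet theory. In the second, the equilibria contribute finitely many points to $\Sigma$. On the hyperbolic set, take $b>0$ below the contraction rate. Boundedness of $e^{-bt}\|D\Phi_{-t}v\|$ as $t\to+\infty$ excludes a stable component of $v$. Boundedness as $t\to-\infty$ excludes the unstable and flow components. So $\Sigma$ misses an interval $(0,b_0)$. Both claims now follow from (7). ∎

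### B. Failure without a Gap

Take the suspension, with return time one, of a smooth horseshoe with four symbols, named $1,2,+,-$. Embed it in a Euclidean space, and denote its state by $q$ and its compact invariant set by $Q$. Every sequence of symbols occurs as the past of a point of $Q$.

Let $\chi\ge0$ be a smooth bump supported in $(0,1)$, with integral one. Choose smooth functions $\alpha(q),\phi(q)$ that equal $\alpha_i\chi(\theta),\phi_i\chi(\theta)$ at phase $\theta$ of a lap with symbol $i$, where
$$(\alpha_i,\phi_i)=(1,0),\ (2,0),\ (0,1),\ (0,-1)\qquad\text{for } i=1,\ 2,\ +,\ -.$$
On $\mathcal X=Q\times[0,1]$, add a state $\xi$ and define the output by
$$\dot\xi=-\alpha(q)\,\xi(1-\xi),\qquad y=(y_1,y_2,y_3)=(q,\ \xi^2,\ \phi(q)\xi).\tag{8}$$

*Detectability.* We can write $\dot\xi=-(\alpha+\phi^2)\xi+\alpha y_2+\phi y_3$, and $\alpha+\phi^2$ has integral at least one over each lap. The difference of two solutions obeys the same damped equation with forcing $O(\|w\|)$. Hence $|\xi-\xi'|\le C\int_0^\infty e^{-t}\|w\|\,dt$. Also $\|q-q'\|\le C\int_0^1\|w\|\,dt$ by Gronwall's inequality. The plant is therefore detectable at rate $1$.

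*Reduction to a series.* Fix any filter $(A,B)$. Let $q$ have phase zero and past symbols $\omega=(\omega_0,\omega_1,\dots)$. Call $\omega$ *admissible* if it contains only finitely many symbols $1$ and $2$. In that case $\xi(-t)/\xi(0)$ converges uniformly to the bounded function $\exp\int_0^t\alpha(q(-r))\,dr$ as $\xi(0)\downarrow0$. Thus
$$\lim_{\xi\downarrow0}\frac{T(q,\xi)-T(q,0)}{\xi}=Z(\omega):=\sum_{j\ge0}\phi_{\omega_j}e^{n_j}e^{Aj}u,\qquad n_j=\sum_{i<j}\alpha_{\omega_i}.$$
Here $u=\int_0^1e^{At}B_3\chi(1-t)\,dt$, and $B_3$ is the last column of $B$. Let $\mathcal Z$ be the closure of the set of these vectors $Z(\omega)$. By (1), decodability would imply $0\notin\mathcal Z$.

*Cancellation from the remote past.* Let $W$ be the largest linear subspace with $e^AW=W$ and $\mathcal Z+W=\mathcal Z$. Let $\pi$ be the quotient map by $W$, so that $\pi\mathcal Z$ is closed. Put $\bar u=\sum_{j\ge0}e^{Aj}u$. Let $F$ be the set of limits of $e^N\pi e^{Ak}\bar u$ along integer sequences with $N\to\infty$ and $k-N/2\to\infty$. The set $F$ is invariant under $e^{\pm A}$ and under multiplication by $e^{-1}$.

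Take such a sequence and an admissible $\omega$. Put $n_\infty=\sum_i\alpha_{\omega_i}$ and $k_0=k-\lceil(N-n_\infty)/2\rceil$, so that $k_0\to\infty$. Keep the symbols before position $k_0$. Fill the positions $k_0,\dots,k-1$ with symbols $2$ and at most one symbol $1$, so that $n_k=N$. From position $k$ on, use only $+$ or only $-$. This changes $Z(\omega)$ by
$$\pm e^Ne^{Ak}\bar u+o(1).$$
Hence translation by any element of $\pm F$ preserves $\pi\mathcal Z$.

For $\zeta\in F$, the integer multiples of the vectors $e^{-j}\zeta$ are dense in $\mathbb R\zeta$. So translation by any element of $\operatorname{span}F$ preserves $\pi\mathcal Z$. This span is $e^A$-invariant, and maximality of $W$ forces $F\subseteq\{0\}$.

It follows that $\epsilon_k:=\|\pi e^{Ak}\bar u\|\le e^{-3k/2}$ for all large $k$. Indeed, $\epsilon_k\to0$, and along a subsequence violating this bound, the choice $N=\lfloor-\ln\epsilon_k\rfloor$ would produce a nonzero element of $F$.

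Now let $\omega$ consist of $k$ symbols $1$ followed by $+$ forever. Then $\|\pi Z(\omega)\|=e^k\epsilon_k\to0$. Thus $0\in\pi\mathcal Z$, and so $0\in\mathcal Z$. This proves the next theorem.

**Theorem 2.** *The smooth plant (8) is detectable at rate $1$, and its output map is injective on $\mathcal X$. Nevertheless, no filter $(A,B)$ of any finite dimension is decodable.*

**Remark 1.** Spectral gaps play an analogous role for Lipschitz Mañé projections of attractors of parabolic equations; see Eden et al. [15]. Here the plant is finite-dimensional, and the obstruction comes from the linearity and time invariance of the filter.

## IV. Case Study

Consider the Lorenz system
$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=x_1(28-x_3)-x_2,\qquad\dot x_3=x_1x_2-\beta x_3,\qquad y=x_2,$$
with $\beta=8/3$. The model in [6] is this one with the state divided by $10$. The eigenvalues at the origin are $-\lambda$, $-\beta$ and $\lambda-11$, where $\lambda=(11+\sqrt{1201})/2\approx22.83$. We take $\mathcal X$ to be the Lorenz attractor.

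**Fact 1** (Tucker [16] and Morales et al. [17]; see [18, §2]). *The set $\mathcal X\neq\{0\}$ is a compact attracting set and is the $\omega$-limit set of one of its points. Its only equilibrium is the origin. It carries a continuous invariant splitting $E^s\oplus E^{cu}$ of dimensions $1$ and $2$, and $D\Phi_t$ expands area in $E^{cu}$ at a uniform exponential rate.*

### A. Orbits near the Origin

For two points of $\mathcal X$, distinct or not, put $\rho(t)=\|\Phi_{-t}x\|+\|\Phi_{-t}x'\|$. There are $r_0,C_0>0$ such that
$$\rho\le r_0\text{ on }[t_1,t_2]\quad\Longrightarrow\quad\int_{t_1}^{t_2}\rho\,dt\le C_0\big(\rho(t_1)+\rho(t_2)\big).\tag{9}$$
To see this, use unstable and stable eigen-coordinates $(u,s_1,s_2)$. Near the origin, the function $|u|-|s_1|-|s_2|$ increases along the flow at rate at least $c\|x\|$. In particular, if $\rho\le r_0$ on a half-line, then $\rho$ is integrable there and tends to zero.

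Some nonzero orbit in $\mathcal X$ tends to the origin. Indeed, fix a small ball about the origin, and take the last entry points of a dense orbit before its successively closer approaches to the origin. They accumulate at a boundary point whose forward orbit stays in the ball.

Every nonzero orbit $x(t)$ in $\mathcal X$ that tends to the origin satisfies
$$|x_1(t)|+|x_2(t)|=O(e^{-\lambda t}),\qquad e^{\beta t}x_3(t)\to\kappa>0\qquad(t\to+\infty).\tag{10}$$
For the first claim, note that $(x_1,x_2)$ solves a linear system whose matrix is an integrable perturbation of a constant one with eigenvalues $-\lambda$ and $\lambda-11$. By Levinson's theorem [19, Ch. 3, Thm. 8.1], this system has a basis of solutions asymptotic to the two unperturbed eigensolutions. Only the decaying one can occur.

For the second claim, use the classical combination $p=x_3-x_1^2/20$. It is bounded and satisfies $\dot p=-\beta p+\frac{13}{15}x_1^2$, so
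$$\kappa=\frac{13}{15}\int_{-\infty}^\infty e^{\beta t}x_1(t)^2\,dt .$$
This is positive, since $x_1\equiv0$ would force $x_2\equiv p\equiv0$.

### B. Obstructions

Fix an orbit satisfying (10), so that $\|x(t)\|\ge c_0e^{-\beta t}$ for $t\ge0$. For a Lipschitz map $S$, let $\mathcal E(S)=\sup_{x\in\mathcal X}\|S(T(x))-x\|$. Since $T(0)=0$,
$$c_0e^{-\beta t}\le2\mathcal E(S)+L_S\|T(x(t))\| .$$
Suppose that $\|T(x(t))\|\le Me^{-bt}$ for $t\geq 0$, with $b>\beta$. Choosing $t$ with $e^{(b-\beta)t}=1+2ML_S/c_0$ gives
$$\mathcal E(S)\ge\frac{c_0}4\Big(1+\frac{2ML_S}{c_0}\Big)^{-\beta/(b-\beta)}.\tag{11}$$

This applies in two situations. First, $T(x(t))$ solves $\dot z=Az+Bx_2$. By (10), it is $O(e^{-bt})$ for every $b<\min(a(A),\lambda)$.

Second, the reflection $\mathcal Rx=(-x_1,-x_2,x_3)$ commutes with the flow. A dense orbit of $\mathcal R\mathcal X$ comes arbitrarily close to the origin and hence enters the basin of $\mathcal X$. Thus $\mathcal R\mathcal X=\mathcal X$, and $T\circ\mathcal R=-T$. If $T$ is Lipschitz, then
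$$\|T(x(t))\|=\tfrac12\|T(x(t))-T(\mathcal Rx(t))\|\le CL_Te^{-\lambda t},\tag{12}$$
with $C$ independent of the filter.

The same orbit shows that Theorem 1 does not apply. The pairs $(x(t),0)$ rule out detectability at rates above $\beta$. The tangent solution $f(x(-t))$ is $O(\min(1,e^{\beta t}))$, so $[0,\beta]\subset\Sigma$. We therefore work at the critical weight $\beta$ itself.

### C. Estimates at the Critical Rate

Let $\mu(t)$ be the midpoint of the two backward trajectories of a pair. Equation (3) reads
$$\dot d_1=10d_1-10d_2,\qquad\dot d_2=-28d_1+d_2+g,\qquad\dot d_3=\beta d_3-\mu_2d_1-\mu_1d_2,\tag{13}$$
with $g=\mu_3d_1+\mu_1d_3$ and $w=d_2$. Put $E(t)=e^{-\beta t}\|d(t)\|$. Then
$$\Big|\frac d{dt}\big(e^{-\beta t}d_3\big)\Big|\le\rho E,\qquad e^{-\beta t}|g|\le\rho E.\tag{14}$$

The plant is detectable at rate $\beta$, which is in substance the observation of [12]. Let $Y=\int_0^\infty e^{-\beta t}|d_2|\,dt$. Integrating the first equation of (13) from $+\infty$ gives $|d_1(t)|\le Ce^{\beta t}Y$ and $\int_0^\infty e^{-\beta t}|d_1|\,dt\le CY$. The third equation then gives $|d_3(t)|\le Ce^{\beta t}Y$. By (4), $\|d(0)\|\le e^\Gamma\int_0^1\|d\|\,dt\le CY$.

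**Lemma 2.** *Let $v$ be a profile with base points $\bar x,\bar x'$.*

*(i) If $v$ is unbounded and $\|v(t)\|\le C\max(1,e^{10t})$ on $\mathbb R$, then $\bar x=\bar x'=0$ and $v(t)=(0,0,\pm e^{\beta t})$.*

*(ii) If $v$ is tangent and $\|v(t)\|\le Ce^{\beta t}$ on $\mathbb R$, then as $t\to-\infty$, $\Phi_{-t}\bar x\to0$ and $e^{-\beta t}v_3(t)$ has a nonzero limit.*

*Proof.* In both cases $v$ is tangent and obeys the growth bound in (i). If $\bar x=0$, the eigenvalues give $v=(0,0,\pm e^{\beta t})$.

Let $\bar x\ne0$. Since $\operatorname{div}f=-41/3$, Fact 1 gives $\|D\Phi_t|_{E^s}\|\le Ce^{-41t/3}$ for $t\ge0$. A nonzero $E^s$ component therefore grows faster than $e^{10t}$ into the past. So $v(0)$ and $f(\bar x)$ both lie in $E^{cu}$. Both stay bounded under the forward flow, and area expansion forces them to be parallel.

Thus $v(t)$ is a constant multiple of $f(\Phi_{-t}\bar x)$ and is bounded, which proves (i). In (ii) we get $f(\Phi_{-t}\bar x)\to0$ as $t\to-\infty$. The orbit then tends to the origin, and (10) gives $e^{-\beta t}f_3(\Phi_{-t}\bar x)\to-\beta\kappa$. ∎

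The next lemma says that, while the trajectories are close, $E$ cannot peak long after an excursion away from the origin.

**Lemma 3.** *Consider pairs and times $t_k^-<\tau_k<t_k<t_k^+\le\infty$ whose three successive gaps tend to infinity. Let $H_k$ be the supremum of $E_k$ between $t_k^-$ and $t_k^+$. If $\inf_k\rho_k(\tau_k)>0$ and $d_k(t_k)\to0$, then $E_k(t_k)/H_k\to0$.*

*Proof.* Suppose that $E_k(t_k)\ge cH_k$ along a subsequence. A profile at $t_k$ then satisfies the hypotheses of Lemma 2(ii). Letting $t_k-t_k'\to\infty$ slowly enough, we obtain $t_k'\in(\tau_k,t_k)$ and $c'>0$ with
$$\rho_k(t_k')\to0,\qquad e^{-\beta t_k'}|d_{k,3}(t_k')|\ge2c'H_k .$$

Fix $r\in(0,r_0]$ with $r<\inf_k\rho_k(\tau_k)$ and $2C_0r\le c'$. Let $t_k''\in(\tau_k,t_k')$ be the last time before $t_k'$ at which $\rho_k=r$. Since the origin is an equilibrium, $t_k'-t_k''\to\infty$. By (9) and (14), $E_k\ge c'H_k$ throughout $[t_k'',t_k']$.

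A profile at $t_k''$ therefore satisfies $\|v(t)\|\le e^{\beta t}/c'$ on $\mathbb R$ and $\|v(t)\|\ge c'e^{\beta t}$ for $t\ge0$. By Lemma 2(i), both of its base points are zero. This contradicts $\rho_k(t_k'')=r$. ∎

**Lemma 4.** *There is $C_1$ such that, for every pair and every $t_0\ge0$,*
$$\int_{t_0}^\infty\rho E\,dt\le C_1\sup_{t\ge t_0}E(t).$$

*Proof.* By shifting the pair, take $t_0=0$. For $R>0$, divide the half-line into blocks
$$\mathcal B_j=\Big\{t\ge0:\ jR\le\int_0^t\rho<(j+1)R\Big\},\qquad j\ge0 .$$
Let $M_j=\sup_{\mathcal B_j}E$, with $M_j=0$ for an empty block. Since $\rho$ is bounded, every nonempty block has length at least $cR$. Since $E\le De^{-\beta t}$, it follows that $\sum M_j<\infty$.

There are $R,\eta>0$, independent of the pair, such that
$$j\ge1,\quad t\in\mathcal B_j,\quad\|d(t)\|\le\eta\quad\Longrightarrow\quad E(t)\le\tfrac14\max(M_{j-1},M_j,M_{j+1}).$$
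Otherwise, take counterexamples with $R\to\infty$ and $\eta\to0$. By (9), the middle third of $\mathcal B_{j-1}$, measured by $\rho\,dt$, contains a time with $\rho>r_0$. Lemma 3 on the union of the three blocks gives a contradiction.

Let $M_j'$ be the supremum of $E$ over the times in $\mathcal B_j$ with $\|d\|\ge\eta$, or zero if there are none. If $\tau$ is the first such time in any block, a geometric series gives $\sum M_j'\le Ce^{-\beta\tau}\le C\eta^{-1}\sup E$. For $j\ge1$ we have
$$M_j\le\tfrac14(M_{j-1}+M_j+M_{j+1})+M_j' .$$
Summing gives $\sum M_j\le4(M_0+\sum M_j')\le C\sup E$. Finally, $\int_0^\infty\rho E\,dt\le R\sum M_j$. ∎

### D. Existence of a Decodable Filter

Fix $a\in(0,\beta)$ and let
$$P_\infty=\big(\mathbb Q\cap[a,\infty)\big)\cup(\beta+i\mathbb Q).$$
Suppose that no finite subset of $P_\infty$ is a decodable bank. Then there are pairs, with $\delta_k=\|d_k(0)\|$, such that
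$$\hat w_k(s)/\delta_k\to0\qquad\text{for every }s\in P_\infty.\tag{15}$$
Put $H_k=\sup_{t\ge0}E_k(t)\ge\delta_k$. We use three groups of poles in turn, passing to subsequences as needed.

*Step 1: the fast poles confine the pairs to the origin.* Take an interval of weights above $\max(\Gamma,a)$. By (4), Lemma 1 applies with $t_k=0$. A profile at time $0$ thus has $v_2=0$ for $t\ge0$, and hence on $\mathbb R$ by analyticity. By (13), for some constant $\theta$,
$$v_1=v_1(0)e^{10t},\qquad v_3=\theta e^{\beta t}-\int_{-\infty}^te^{\beta(t-r)}\mu_2(r)v_1(r)\,dr .$$
This nonzero profile is unbounded and satisfies the growth bound of Lemma 2(i). Therefore
$$\rho_k(0)\to0,\qquad|d_{k,1}(0)|+|d_{k,2}(0)|=o(\delta_k).\tag{16}$$

*Step 2: the slow real poles exclude peaks at a positive distance.* Suppose that, along a subsequence, some times $t_k\ge0$ satisfy $E_k(t_k)\ge cH_k$ and $\|d_k(t_k)\|\ge c$. Then (5) holds for all $b\in[a,\beta]$. For $t\le t_k$ this follows from $e^{-bt}\|d_k(t)\|=e^{(\beta-b)t}E_k(t)$, and for $t\ge t_k$ from $\|d_k\|\le D$. Lemma 1 now contradicts detectability at rate $\beta$. Hence, along any subsequence,
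$$E_k(t_k)\ge cH_k\quad\Longrightarrow\quad d_k(t_k)\to0.\tag{17}$$

*Step 3: only the most recent excursion matters.* The vector $e^{-\beta t}(d_1,d_2)$ is bounded for $t\ge0$. It solves a constant linear system with eigenvalues $\lambda-\beta>0$ and $11-\lambda-\beta<0$, forced by $e^{-\beta t}g$. Integrate the first mode from $+\infty$ and the second from $0$, and integrate $e^{-\beta t}d_3$ from $+\infty$. With (14) and (16), this gives $H_k\le o(\delta_k)+C\int_0^\infty\rho_kE_k\,dt$. Thus, for large $k$,
$$\int_0^\infty\rho_kE_k\,dt\ge cH_k.\tag{18}$$

If $\rho_k$ stayed below $r_0$, then (9) would give $\int_0^\infty\rho_k\,dt\le C_0\rho_k(0)\to0$, contradicting (18). So there is a first time $\tau_k\ge0$ with $\rho_k(\tau_k)=r_0$, and $\tau_k\to\infty$ by (16). Take a profile $v$ at $\tau_k$, and let $\bar\rho$ be the limit of $\rho_k(\tau_k+\cdot)$. We claim that
$$\lim_{R\to\infty}\limsup_{k\to\infty}\frac1{H_k}\int_{\{t\ge0:\,|t-\tau_k|>R\}}\rho_kE_k\,dt=0.\tag{19}$$

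For the part $t<\tau_k-R$, (9) bounds the upper limit by $C_0\bar\rho(-R)$. This tends to zero because $\bar\rho\le r_0$ on $(-\infty,0]$. For the other part, Lemma 4 reduces the claim to
$$\lim_{R\to\infty}\limsup_{k\to\infty}\sup_{t\ge\tau_k+R}E_k(t)/H_k=0 .$$
If this failed, there would be times $t_k$, along a subsequence, with $t_k-\tau_k\to\infty$ and $E_k(t_k)\ge cH_k$. By (17), this contradicts Lemma 3 with $t_k^-=0$ and $t_k^+=\infty$. So (19) holds.

Together, (18), (19) and (4) give $E_k(\tau_k)\ge cH_k\ge c\delta_k$. In particular, $\|v(t)\|\le Ce^{\beta t}$ on $\mathbb R$.

*Step 4: the poles on the critical line detect that excursion.* Define
$$G_k(t)=e^{-\beta t}g_k(\tau_k+t)/\|d_k(\tau_k)\|\quad\text{for }t\ge-\tau_k,$$
and $G_k(t)=0$ otherwise. These functions converge locally uniformly to $e^{-\beta t}\bar g(t)$, where $\bar g$ is the forcing term in (13) for the profile $v$. By (14) and (19), they also converge in $L^1(\mathbb R)$.

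The Laplace transforms of the first two equations of (13) are
$$\hat d_1=\frac{d_1(0)-10\hat w}{s-10},\qquad\hat g=(s-1)\hat w-d_2(0)+28\hat d_1 .$$
By (15) and (16), $\hat g_k(\beta+i\nu)=o(\delta_k)$ for every rational $\nu$. Hence
$$\Big|\int_{\mathbb R}e^{-i\nu t}G_k(t)\,dt\Big|=\frac{|\hat g_k(\beta+i\nu)|}{E_k(\tau_k)}\to0 .$$
The Fourier transform of $e^{-\beta t}\bar g$ is continuous and vanishes on $\mathbb Q$, so $\bar g=0$.

Now $(v_1,v_2)$ solves a constant linear system with eigenvalues $\lambda$ and $11-\lambda$, and it is $O(e^{\beta t})$ on all of $\mathbb R$. It must vanish, and then $v=(0,0,\pm e^{\beta t})$. Lemma 2(i) places both base points at the origin, which contradicts $\bar\rho(0)=r_0$.

Some finite subset of $P_\infty$ is therefore decodable. Together with (11) and (12), this proves the final result.

**Theorem 3.** *For the Lorenz attractor with output $x_2$, one has $a_{\rm KKL}=8/3$. More precisely:*

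*(a) For every $a\in(0,8/3)$, there is a finite-dimensional decodable filter of rate at least $a$. Each of its poles is real or has real part $-8/3$.*

*(b) If $8/3<b<\min(a(A),\lambda)$, there is $c=c(A,B,b)>0$ such that every Lipschitz map $S$ satisfies*
$$\sup_{x\in\mathcal X}\|S(T(x))-x\|\ge c\,(1+L_S)^{-\beta/(b-\beta)}.$$

*(c) There is $c>0$, independent of the filter and its dimension, such that whenever $T$ and $S$ are both Lipschitz,*
$$\sup_{x\in\mathcal X}\|S(T(x))-x\|\ge c\,(1+L_SL_T)^{-\beta/(\lambda-\beta)},\qquad\frac{\beta}{\lambda-\beta}\approx0.132 .$$

**Remark 2.** By (c), the product $L_SL_T$ in the generalization bound of [6] is infinite for every exact KKL observer of this benchmark. Robust exact observation is still possible. The filters in (a) satisfy the noise bound (2), which does not involve $L_T$, although their maps $T$ are necessarily not Lipschitz.

## V. Conclusions and Discussions

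Exponential detectability is necessary for a KKL observer to have a Lipschitz decoder, and it is sufficient when the poles can be placed in a spectral gap. Without a gap, either end of (7) can be the true value. The plant (8) attains the lower bound $0$, and the Lorenz attractor attains the upper bound $8/3$. For the latter, making all poles fast, as the usual existence theory suggests, leaves a positive error under every finite Lipschitz bound.

The existence proofs use compactness. Unlike the results for observable plants [7], [9], they give no explicit filter dimension, and they concern invariant sets only. They do not decide whether the particular filter $A=-\mathrm{diag}(8,4,2,1)$ of [6] is decodable. It also remains open whether the rate $8/3$ is attained, whether poles with real part exactly $-8/3$ are necessary, and whether Theorem 2 holds with a scalar output.
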